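# Stable Blockchain Sharding at Injection Rate $k/(k^2-k+1)$ with Latency Independent of the Number of Shards

Claude

*Autonomous unpublished manuscript*

## Abstract

A sharded blockchain commits transactions in parallel when they access disjoint sets of shards. We study the adversarial model of Adhikari, Busch and Kowalski, with $s$ shards, at most $k\ge2$ shards per transaction, injection rate $\rho$ and burstiness $b\ge1$. The system is synchronous, a scheduled transaction commits in one round, and computation and message size are unrestricted.

We give a deterministic scheduler whose latency in the uniform communication model is $k^{O(1)}b$ for every $\rho\le\rho_k:=k/(k^2-k+1)$, including $\rho=\rho_k$. The bound depends neither on $s$ nor on the gap $\rho_k-\rho$. If $k-1$ is $1$ or a prime power, $s\ge k^2-k+1$ and $b\ge k$, then no scheduler is stable at a higher rate. In that case, for fixed $k$, the optimal latency is $\Theta(b)$ up to and including the stability threshold, and infinite beyond it.

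We also compute commit times at rate $\rho_k$ without a leader, with latency $k^{O(1)}(b+d\log^{O(1)}s)$, where $d$ bounds the distance from a transaction to its shards. Finally, bounded latency at a threshold is not automatic. For the same values of $k$, with $s=k^2-k$ and $b\ge2k$, even offline schedules have unbounded latency at the threshold.

## 1 Introduction

A blockchain keeps a replicated, ordered record of transactions, and its throughput is limited when every node handles every transaction. *Sharding* splits the nodes and accounts into groups that work in parallel [17]. A transaction that spans several shards must commit atomically in all of them, so transactions with a common shard compete for time. A scheduler resolves this competition.

Adhikari, Busch and Kowalski [1] analyzed such schedulers using adversarial queuing theory [6]. In any $t$ consecutive rounds, the adversary may inject at most $\rho t+b$ transactions that access any one shard. For many shards, they showed that stability is impossible above rate $2/(k+1)$, and they achieved latency $36kb$ at rate $1/(18k)$. Their later scheduler reaches rate $1/(16k)$ [2]. These constants include the cost of their commit protocols (see Section 3).

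A system designer needs to know how much capacity must be left unused to keep latency low. Schedulers that process one batch at a time need spare capacity. They pay for a burst in every batch, so at a $1-\varepsilon$ fraction of their limiting rate the batches must have length proportional to $b/\varepsilon$. Even an optimal algorithm for single batches does not remove this cost. Indeed, we exhibit systems in which every schedule pays it.

Our main result is that, at rate $\rho_k$, the cost can be avoided for any number of shards. A batch can fill its allotted time only if it contains an almost fully loaded projective plane. The work on such a plane obeys a conservation law, which charges the burst once however long the plane stays loaded. When the adversary moves to other planes, one batch of lookahead lets the scheduler clear the old backlog without delaying the new planes.

**Contributions.** All results are in the model of Section 3. Below, a *plane* is a projective plane of order $k-1$.

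- *Scheduler with a Leader.* For all $k\ge2$ and all $s$, a deterministic scheduler has latency $k^{O(1)}b+2D$ at every rate $\rho\le\rho_k$, where $D$ is the network diameter (Theorem 2). It needs to know neither $\rho$ nor $b$. If a plane exists, $s\ge k^2-k+1$ and $b\ge k$, a classical construction shows that the rate is optimal and that latency $\Omega(kb)$ is necessary (Theorem 1).
- *Fully Distributed Scheduler.* If the shards know $k,b,s,d$, they can compute commit times deterministically at the same rate, with no global leader and latency $k^{O(1)}(b+d\log^{O(1)}s)$ (Theorem 3).
- *Systems with Few Shards.* Consider the uniform model with transactions of any size, and assume that a plane exists and $b\ge2k$. With $s=k^2-k+1$, the threshold is $\rho_k$ and is attained with latency $O(s^{3/2}b)$. With one shard fewer, the threshold is $1/(k-1)$, and for fixed $k$ the optimal latency at a $1-\varepsilon$ fraction of it is $\Theta(b/\varepsilon)$ as $\varepsilon\to0$ (Theorems 4 and 5).

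**Paper Organization.** Section 2 reviews earlier work, and Section 3 defines the model. Section 4 bounds the stable rate. Section 5 presents the scheduler, and Section 6 proves the coloring lemma it uses. Section 7 removes the leader, Section 8 treats few shards, and Section 9 concludes.

## 2 Related Work

The closest works are [1, 2], which build on stable scheduling for transactional memory [7]. For large $s$, their multi-leader schedulers reach rates of order $1/(kd\log^2s)$ and $1/(k\log D\log s)$, respectively.

Critical load has been studied in other queuing systems. Chrobak et al. [9] and Rote [24] bound the buffers for a fixed conflict graph, and Andrews, Jung and Stolyar [5] prove stability of Max-Weight at critical load. These bounds depend on the size of the system and do not bound latency. On a multiple access channel at rate $1$, stability and fairness are incompatible [8]. The online algorithm of [18] for maximum response time on a switch uses extra capacity.

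Scheduling one batch amounts to edge coloring a hypergraph. For maximum degree $\Delta$, Shannon [26] proved the bound $3\Delta/2$ when $k=2$. Füredi, Kahn and Seymour [14] proved the fractional bound $(k-1+1/k)\Delta$, which is the source of the constant $\rho_k$. The integral bound $(k-1+1/k+o(1))\Delta$ is a case of a conjecture of Alon and Kim [3]. After progress in [12], a recent preprint of Qiao, Lu and Song [23] proves that conjecture. Combined with batching, it gives rate $(1-\varepsilon)\rho_k$ with latency $O(kb/\varepsilon)+C(k,\varepsilon)$, and gives nothing at $\varepsilon=0$.

We need a strict saving for batches without loaded planes, with polynomial dependence on $k$. This does not follow from the statement of the conjecture, so we prove it without using [23]. The proof combines Kahn's use of hard-core distributions and the lopsided local lemma [19] with the argument for the fractional form of Reed's conjecture [22]. It also draws on local occupancy [10] and local demands [20].

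## 3 Technical Preliminaries

**Shards and Communication.** Each of the $s$ shards runs its own consensus protocol and is treated as one reliable processor. Time consists of synchronous rounds. A message between two shards takes at most $D$ rounds, and the *uniform model* has $D=1$. Message size and local computation are unrestricted.

**Transactions and Schedules.** A transaction appears at a *home shard* and has a nonempty *access set* of at most $k$ shards, each within $d$ rounds of the home shard. A scheduler assigns it a commit round, which the accessed shards must learn in advance. Transactions with intersecting access sets *conflict* and must receive different rounds.

This is the model of the impossibility proof in [1]. The uniform algorithm of [1] spends four rounds on voting and committing each conflict-free set. If that exchange is required, read "round" as four rounds, and the upper and lower bounds scale together. Alternatively, a leader that holds the account states can validate transactions in advance, as in [2].

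**Adversarial Model.** The *congestion* of a set of transactions at a shard is the number of them that access it. A $(\rho,b)$-adversary creates congestion at most $\rho t+b$ at each shard in any $t$ consecutive rounds. We round $b$ up to a positive integer.

**Performance Metrics.** A scheduler is *stable* if the number of pending transactions stays bounded. Its *latency* is the largest time from injection to commit. Latency $R$ implies that at most $\rho(R+1)+b$ pending transactions access any one shard.

**Batches and Planes.** Throughout, put
$$n=k^2-k+1,\qquad \alpha=\frac nk=\frac1{\rho_k},\qquad \delta=k^{-5},\qquad \sigma=k^{-15}.$$
A *batch* is a finite set of transactions. We view it as a hypergraph on the shards, with repeated edges allowed. A *coloring* partitions it into matchings, that is, conflict-free sets.

A *plane* has $n$ points, which are shards, and $n$ lines of $k$ points each. Every point is on $k$ lines, two points lie on exactly one line, and two lines meet in exactly one point. A plane exists if $k-1$ is a prime power. For $k=2$ it is a triangle.

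In a batch of congestion at most $\Delta$, a $k$-set is *$\Delta$-heavy* if it is the access set of at least $(1/k-\delta)\Delta$ transactions. A plane is $\Delta$-heavy if all its lines are.

**Lemma 1.** *(a) A set of at most $k$ shards that is not a line of a plane $P$ is disjoint from some line of $P$. (b) Distinct $\Delta$-heavy planes of a batch have no common point.*

*Proof.* (a) Let $Y$ be the set of points of $P$ in the given set. If $|Y|<k$, one of the $k$ lines through a point outside $Y$ misses $Y$. If $|Y|=k$, the line through two points of $Y$ contains a point $p\notin Y$. That line uses two points of $Y$, so another line through $p$ misses $Y$.

(b) Since $(k+1)(1/k-\delta)>1$, a shard lies in at most $k$ heavy sets. Each heavy plane is therefore a connected component of the family of heavy sets. ∎

The next lemma is proved in Section 6.

**Lemma 2.** *There is an absolute constant $c_1$ such that, for all $k\ge2$ and real $\Delta\ge k^{c_1}$, every batch with congestion at most $\Delta$ and no $\Delta$-heavy plane has a coloring with at most $(\alpha-\sigma)\Delta$ colors.*

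## 4 Upper Bound on the Stable Injection Rate

The following bound uses the standard extremal example for hypergraph matching and coloring [3, 13].

**Theorem 1 (Rate limit).** *Suppose that a plane exists, $s\ge n$ and $b\ge k$. No scheduler is stable for $\rho>\rho_k$. For every $\rho>0$, every scheduler has worst-case latency $\Omega(kb)$.*

*Proof.* Fix a plane. For $j=1,2,\dots$, inject one copy of each line in round $\lceil jk/\rho\rceil$. Any $t$ rounds contain at most $\rho t/k+1$ such injections, so the congestion is at most $\rho t+k$. All these transactions conflict, and they arrive at average rate $\alpha\rho$. The backlog is unbounded if $\alpha\rho>1$.

For the second claim, inject $\lfloor b/k\rfloor$ copies of each line at once. They need $n\lfloor b/k\rfloor\ge\alpha b/2$ distinct rounds. ∎

## 5 Scheduler with a Leader

It suffices to consider $\rho=\rho_k$. Assume for now that $b$ is known. Divide time into epochs $E_1,E_2,\dots$ of $L$ rounds each, and let $B_i$ be the batch injected in $E_i$, with $B_0=\emptyset$. Each batch has congestion at most
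$$\Delta:=L/\alpha+b.$$
In this section, "heavy" means $\Delta$-heavy. We take any integer $L\ge k^{c_2}b$, where $c_2$ is an absolute integer constant large enough that $\Delta\ge k^{c_1}$ and $\sigma\Delta\ge4k^5b$. Then
$$(\alpha-\sigma/2)\Delta+k^4b\le\alpha\Delta-\alpha b=L. \tag{1}$$

A transaction of $B_i$ is *ordinary* unless its access set is a line of a heavy plane of $B_i$. The ordinary transactions contain no heavy plane, so Lemma 2 applies to them.

The *frame* $F_i$ is the epoch $E_{i+2}$ shifted later by $\tau$ rounds, where $\tau$ allows for communication. Home shards forward new transactions to the leader at once. With $\tau=2D$, the leader can learn $B_i$ and $B_{i+1}$ and announce the schedule of $F_i$ before that frame starts. The last $k^4b$ rounds of each frame are *reserved*, and form $k^3$ blocks of $kb$ rounds.

A heavy plane $P$ of $B_i$ may postpone some transactions to the next frame. Their number is the *carry* $y_i(P)$, and we set $y_i(P)=0$ if $P$ is not heavy in $B_i$. All postponed transactions are copies of the *carry line* of $P$. This is the first line of $P$, in a fixed order, that belongs to no heavy plane of $B_{i+1}$ other than $P$.

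Such a line exists. Otherwise, since the lines of $P$ pairwise intersect, Lemma 1(b) would put them all in one plane $P'\ne P$, which is impossible. If $P$ is not heavy in $B_{i+1}$, its carry line is called an *exit line* of $B_i$.

> **Algorithm 1: Schedule of frame $F_i$**
>
> **Phase 1 (Ordinary transactions).** Color the ordinary transactions of $B_i$ with at most $(\alpha-\sigma/2)\Delta$ colors. Give each color its own unreserved round.
>
> **Phase 2 (Exit lines).** Assign each exit line of $B_{i-1}$ to a reserved block, so that two exit lines meeting a common heavy plane of $B_i$ receive different blocks. Commit its postponed copies in that block, and treat the line as occupied throughout the block.
>
> **Phase 3 (Heavy planes).** For each heavy plane $P$ of $B_i$:
>
> 1. Let $a_i(P)$ be the number of copies of its lines in $B_i$. Let $u_i(P)$ be the number of *blocked* rounds, in which every line of $P$ meets a transaction placed in Phase 1.
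> 2. Set $y_i(P)=\max\{0,\ y_{i-1}(P)+a_i(P)+u_i(P)-L\}$. Postpone $y_i(P)$ copies of the carry line, taken from $B_i$.
> 3. Place the remaining copies, and the $y_{i-1}(P)$ copies postponed earlier, in distinct rounds of $F_i$ where their lines are unoccupied.

### 5.1 Analysis for Algorithm 1

We first prove the conservation law. A round that is used by the plane, or blocked for it, accounts for at least $k$ units of congestion on its points.

**Lemma 3.** *For all $i$ and $P$, we have $y_i(P)\le\alpha b\le kb$.*

*Proof.* Suppose $P$ is heavy in $B_j$. Each copy of a line accesses $k$ points of $P$. By Lemma 1(a), the ordinary transactions in a blocked round together access at least $k$ points of $P$. Hence $k(a_j(P)+u_j(P))$ is at most the total congestion of $B_j$ on the $n$ points of $P$.

If $y_i(P)>0$, choose $t\ge1$ largest such that the carries at indices $i-t+1,\dots,i$ are all positive. Then $P$ is heavy in these $t$ batches, and $y_{i-t}(P)=0$. Applying the adversary's constraint once to the union of these epochs gives
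$$y_i(P)=\sum_{j=i-t+1}^{i}\bigl(a_j(P)+u_j(P)-L\bigr)\le\frac nk\Bigl(\frac{tL}{\alpha}+b\Bigr)-tL=\alpha b.\qquad∎$$

**Lemma 4.** *All three phases can be carried out, and the resulting schedule is conflict-free.*

*Proof.* Phase 1 is possible by Lemma 2 and (1).

For Phase 2, the exit lines of $B_{i-1}$ are pairwise disjoint by Lemma 1(b). Each meets at most $k$ heavy planes of $B_i$, and each such plane meets at most $n$ exit lines. Thus an exit line must avoid the blocks of fewer than $k^3$ others, and a greedy assignment works. By Lemma 3, its copies fit in one block.

For Phase 3, the heavy planes of $B_i$ are disjoint, so fix one plane $P$. Put $\mu=(1/k-\delta)\Delta$. Since $(k^2+1)\delta\le1/(2k)$,
$$\mu-k^2\delta\Delta\ \ge\ \frac{\Delta}{2k}\ \ge\ k^4b+kb. \tag{2}$$
In particular, $B_i$ has enough copies of the carry line for step 2. Let $\mathcal C$ be the set of copies to be placed in step 3. Then $|\mathcal C|\le L-u_i(P)$, and $\mathcal C$ contains at least $\mu-kb$ copies of every line. We check Hall's condition for a nonempty $\mathcal C'\subseteq\mathcal C$.

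**Case 1: $\mathcal C'$ contains a copy of every line.** Every unreserved round that is not blocked is available to some line. In a reserved round, at most one occupied exit line meets $P$, and it is not a line of $P$. By Lemma 1(a), that round is also available to some line. So $\mathcal C'$ has $L-u_i(P)\ge|\mathcal C'|$ available rounds.

**Case 2: $\mathcal C'$ omits a line.** Then $|\mathcal C'|\le L-\mu+kb$. Each point of $P$ is accessed by at most $\Delta-k\mu=k\delta\Delta$ ordinary transactions. Any one member of $\mathcal C'$ therefore has at least $L-k^2\delta\Delta-k^4b$ available rounds. By (2), this is at least $|\mathcal C'|$.

Hall's theorem gives the required placement. ∎

**Theorem 2 (Stability at rate $\rho_k$).** *For every $k\ge2$ and every $s$, there is a deterministic scheduler with latency at most $k^{O(1)}b+2D$ against every $(\rho,b)$-adversary with $\rho\le k/(k^2-k+1)$ and $b\ge1$. It needs to know neither $\rho$ nor $b$.*

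*Proof.* If $b$ is known, take $L=k^{c_2}b$. Only new transactions are postponed, so every transaction of $B_i$ commits in $F_i$ or $F_{i+1}$. The latency is less than $4L+\tau$.

If $b$ is unknown, the leader uses the least power of two $\hat b\ge1$ for which the history obeys the $(\rho_k,\hat b)$ constraint. Then $\hat b\le2b$. When the injections of round $t$ raise this estimate, the transactions from round $t$ onward go to a fresh instance with epoch length $L'\ge2L$. The old instance receives no further transactions and finishes before round $t+4L+\tau$. The new one commits nothing before round $t+2L'+\tau$. The instances never overlap, so the latency is less than $8k^{c_2}b+2D$. ∎

## 6 Coloring Batches without Heavy Planes

This section proves Lemma 2. We pad each transaction with private dummy shards so that all edges have size $k$. For large $\Delta$ this creates no heavy set. We use three published results.

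- **Goldberg [16], Andersen [4].** If a multigraph of maximum degree $\Delta$ has chromatic index $\chi'>(5\Delta+2)/4$, then some three vertices span $\chi'$ edges.
- **Füredi [13].** If an intersecting family of $k$-sets is not a plane, every fractional matching on it has total weight at most $k-1$. A fractional matching is a nonnegative weighting of the sets with load at most $1$ at each vertex.
- **Lopsided local lemma [11].** Suppose each of finitely many bad events has at most $r$ neighbors, and has probability at most $p$ conditioned on avoiding any collection of non-neighbors. If $4p(r+1)\le1$, all bad events can be avoided.

Until the final proof, assume $k\ge3$ and put
$$q=k-1,\qquad \gamma=2\alpha-k=k-2+\frac2k,\qquad \eta=k^{-8}.$$
Note that $\gamma\ge5/3$ and $\gamma+q/k=\alpha$.

### 6.1 Intersecting Families

**Lemma 5.** *Let $x$ be a fractional matching whose support is an intersecting family of $k$-sets. Define*
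$$g_e=\sum_f x_f(|e\cap f|-1),\qquad \Phi(x)=\sum_e\frac{x_e}{\gamma+g_e},$$
*where the sums run over the support. Then $\Phi(x)\le1$. If $\Phi(x)>1-\eta$, the support is a plane and every line has weight at least $1/k-\delta/4$.*

*Proof.* Let $X$ be the total weight and $\ell_v$ the load at $v$.

**Case 1: the support is a plane.** Write $X=\alpha-t$. Then $\sum_v(1-\ell_v)=kt$, so $t\ge0$. Here $g_e=qx_e$, and concavity gives
$$\Phi\le\frac{X}{\gamma+qX/n}=\frac{\alpha-t}{\alpha-qt/n}\le1-\frac t{2k}.$$
Also $X+qx_e=\sum_{v\in e}\ell_v\ge k-kt$, which gives $x_e\ge1/k-t$. If $\Phi>1-\eta$, then $t<2k\eta\le\delta/4$, as required.

**Case 2: the support is not a plane.** We show that $\Phi\le1-k^{-6}$. By Füredi's theorem, $X\le q$. If $X\le1$, then $\Phi\le1/\gamma\le3/5$. So assume $1<X\le q$.

Let $\ell_{uv}$ be the weight of the sets containing both $u$ and $v$, and let $S=\sum_v\ell_v^2$. Sums over $u\ne v$ are over ordered pairs. Since $j-1\ge j(j-1)/k$ for $1\le j\le k$,
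$$g_e\ge\frac1k\sum_{u\ne v\in e}\ell_{uv}.$$
Multiplying by $x_e$ and summing gives the first inequality below. Applying convexity of $z\mapsto1/(\gamma+qz)$ to the $kq$ pairs in each set gives the second:
$$S-X^2\ge\frac1k\sum_{u\ne v}\ell_{uv}^2,\qquad
\gamma\Phi\le X-\frac1k\sum_{u\ne v}\frac{\ell_{uv}^2}{\gamma+q\ell_{uv}}. \tag{3}$$

Fix $v$, and for $u\ne v$ put $\omega_u=\ell_u-\ell_{uv}\le1-\ell_{uv}$. Then
$$\sum_u\omega_u=k(X-\ell_v),\qquad
\sum_u\omega_u\ell_{uv}=\sum_{e\not\ni v}\sum_{f\ni v}x_ex_f|e\cap f|\ge(X-\ell_v)\ell_v.$$
So the $\omega$-weighted mean of $\ell_{uv}$ is at least $\ell_v/k$.

Let $\psi(z)$ be either $z^2$ or $z^2/(\gamma+qz)$. In both cases $\psi(z)/(1-z)$ is convex and nondecreasing on $[0,1)$. For the second choice, convexity follows from the identity
$$\frac{z^2}{(1-z)(z+p)}=-1+\frac1{1+p}\Bigl(\frac1{1-z}+\frac{p^2}{z+p}\Bigr)$$
with $p=\gamma/q$. Jensen's inequality now yields
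$$\sum_{u:\,u\ne v}\psi(\ell_{uv})\ge\sum_{u:\,\omega_u>0}\omega_u\frac{\psi(\ell_{uv})}{1-\ell_{uv}}
\ge k^2\,\frac{X-\ell_v}{k-\ell_v}\,\psi(\ell_v/k)\ge k^2\,\frac{X-1}{q}\,\psi(\ell_v/k).$$

Summing over $v$, the two sums in (3) are at least $S(X-1)/q$ and $S(X-1)/(q\alpha)$, respectively. The first inequality of (3) gives $S\ge kqX^2/(n-X)$. The second then gives
$$\gamma\Phi\le f(X):=X-\frac{X^2(X-1)}{\alpha(n-X)}.$$
On $[1,q]$ we have $X<\alpha$ and $n-X\ge q^2+1$, so
$$1-f'(X)\le\frac{3q-2}{q^2+1}+\frac{q(q-1)}{(q^2+1)^2}\le\frac{3q-1}{q^2+1}\le1.$$
Hence $f(X)\le f(q)$. Finally, $q^3-n\ge1$ for $q\ge2$, and so
$$\gamma-f(q)=\frac{(q-1)(q^3-n)}{kn(q^2+1)}\ge k^{-5}.$$
Since $\gamma\le k$, we obtain $\Phi\le1-k^{-6}$. ∎

For the next two lemmas, let $0<\varepsilon\le k^{-10}$, and let $H$ be a $k$-uniform batch of congestion at most $\Delta$. Put $\kappa=1$ if $H$ contains a plane whose lines all have multiplicity at least $(1/k-\delta/2)\Delta$. Otherwise put $\kappa=1-\eta$. Let $\Gamma(e)$ be the set of edges that meet $e$, including $e$, and define
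$$h_e=2\alpha-\frac{|\Gamma(e)|}{\Delta}\in[\gamma,2k],\qquad r(K)=\frac1\Delta\sum_{e\in K}\frac1{h_e}.$$

**Lemma 6.** *There is $\zeta=\varepsilon^{O(1)}$ such that every $K\subseteq H$ with $|K|\le k\Delta$ and $r(K)>\kappa+\varepsilon$ contains at least $\zeta\Delta^2$ pairs of disjoint edges.*

*Proof.* Put $\xi=\varepsilon/(4k)$, $w=\lceil4k^3/\xi^2\rceil$ and $\zeta=1/(2w^2)$. Give each edge of $K$ weight $1/\Delta$, and let $\ell_v$ be the resulting loads. The total weight $X$ satisfies $1\le\gamma r(K)\le X\le k$.

Sample $w$ edges of $K$ independently and uniformly, and give each weight $X/w$. The sample gives unbiased estimates of every load, of the total weight on every $k$-set, and of $r(K)$. The variances of all these estimates sum to at most $(k+2)X^2/w\le\xi^2/2$. So with probability at least $1/2$, every estimate is within $\xi$ of its mean.

Suppose $K$ has fewer than $\zeta\Delta^2$ disjoint pairs. Then the sample contains a disjoint pair with probability less than $\zeta w^2=1/2$. Fix an intersecting sample with accurate estimates, and divide its weights by $1+\xi$. This gives a fractional matching $x$.

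For every $e\in K$,
$$\sum_{v\in e}\ell_v-X\le\frac1\Delta\sum_{f\in\Gamma(e)}(|e\cap f|-1)\le k-\frac{|\Gamma(e)|}\Delta=h_e-\gamma.$$
The quantities $g_e$ of $x$ therefore satisfy $\gamma+g_e\le h_e+k\xi\le(1+k\xi)h_e$. It follows that
$$\Phi(x)\ge\frac{r(K)-\xi}{(1+\xi)(1+k\xi)}>\kappa.$$
If $\kappa=1$, this contradicts Lemma 5. If $\kappa=1-\eta$, Lemma 5 gives a plane whose lines have multiplicity at least $(1/k-\delta/4-\xi)\Delta$ in $K$. This contradicts the definition of $\kappa$. ∎

### 6.2 Reducing the Congestion

**Lemma 7.** *There is an absolute constant $C$ such that the following holds if $\Delta\ge\varepsilon^{-C}$. For some $N'\in[1,\varepsilon\Delta]$, one can remove at most*
$$\Bigl(\alpha-\frac{1-\kappa}2+O(k^2\varepsilon)\Bigr)N'$$
*matchings from $H$ and leave congestion at most $\Delta-N'$.*

*Proof.* Put
$$\Lambda=\frac{4k^3}{\varepsilon\zeta},\qquad \lambda_e=\frac{\Lambda}{h_e\Delta},\qquad m=\lceil\sqrt\Delta\rceil,\qquad N=\frac{\Lambda m}\varepsilon.$$
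For a set $A$ of *active* edges, the hard-core distribution chooses a matching $M\subseteq A$ with probability proportional to $\prod_{e\in M}\lambda_e$. Call $e\in A$ *free* if $M\cap\Gamma(e)=\emptyset$.

**Two local facts.** First, conditioning on all other edges shows that, for $e\in A$,
$$\mathbb E\bigl[\mathbf 1_{e\in M}-\lambda_e\mathbf 1_{e\text{ free}}\ \big|\ M\setminus\{e\}\bigr]=0. \tag{4}$$
Second, we claim that, for $e\in A$,
$$\mathbb E\bigl[\,|M\cap\Gamma(e)|+(\kappa+2\varepsilon)\Lambda\mathbf 1_{e\text{ free}}\ \big|\ M\setminus\Gamma(e)\bigr]\ge2-\varepsilon. \tag{5}$$

Under this conditioning, $M\cap\Gamma(e)$ has the hard-core distribution on the set $K$ of active edges in $\Gamma(e)$ that meet no edge of $M\setminus\Gamma(e)$. Let $Z_j$ be the total weight of the $j$-edge matchings in $K$. Then $Z_0=1$ and $Z_1=\Lambda r(K)\le k\Lambda$. Inequality (5) follows from
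$$(\kappa+2\varepsilon)\Lambda+\varepsilon Z_2\ge2+Z_1.$$
If $r(K)\le\kappa+\varepsilon$, this holds because $\varepsilon\Lambda\ge2$. Otherwise Lemma 6 gives $\varepsilon Z_2\ge\varepsilon\zeta\Lambda^2/(4k^2)=k\Lambda$, and it holds again.

**The process.** Initially every edge is active and has credit zero. In each *stage* we choose $m$ matchings of active edges. An active edge $e$ gains credit $\lambda_e$ for each of them in which it is free. At the end of the stage, edges with credit at least $N/\Delta$ become inactive. Being chosen in a matching does not make an edge inactive. No credit ever exceeds $(N+\Lambda m)/\Delta=(1+\varepsilon)N/\Delta$.

Provided that the total number of matchings, including the current stage, is at most $2kN$, we can choose the stage so that:

1. For every active $e$, the expression inside (5), summed over the stage, is at least $(2-2\varepsilon)m$.
2. If $W$ is a set $\Gamma(e)$, or the set of edges at a vertex, the number of times edges of $W$ are chosen differs from the credit gained by $W$ by at most $\varepsilon m$.
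3. For every vertex $v$, at most $\varepsilon m$ matchings cover $v$ by an edge chosen earlier in the process.

To see this, draw the $m$ matchings independently from the hard-core distribution. Each failure event has a *core*, namely $\Gamma(e)$, $W$, or the edges at $v$. Condition on all the matchings outside that core. They remain independent.

For items 1 and 2, the summands have absolute value at most $k\Lambda$, and their conditional means are controlled by (5) and (4). For item 3, expose the matchings in order. Each repeats an edge at $v$ with conditional probability at most $2kN\Lambda/\Delta\le\varepsilon/2$. By Hoeffding's inequality, every failure has conditional probability at most
$$p=2\exp\bigl(-\varepsilon^2m/(8k^2\Lambda^2)\bigr).$$

Each event is determined by the edges that meet an edge of its core. Thus, for a given event, all but $(k\Delta)^{O(1)}$ of the others are determined outside its core. Since $\Lambda=\varepsilon^{-O(1)}$ and $m\ge\sqrt\Delta$, the lopsided local lemma applies when $C$ is large.

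**Number of matchings.** Suppose $e$ is still active after $j$ stages. Then it has been free fewer than $Nh_e/\Lambda$ times. Items 1 and 2 give
$$(2-3\varepsilon)jm\le(1+\varepsilon)N(2\alpha-h_e)+(\kappa+2\varepsilon)Nh_e\le\bigl(2\alpha-(1-\kappa)+4k\varepsilon\bigr)N.$$
As $m\le\varepsilon N$, the next stage stays within the limit $2kN$. So the process continues until no edge is active, and it uses at most $(\alpha-(1-\kappa)/2+O(k\varepsilon))N$ matchings.

**Remaining congestion.** At the end, every edge has credit at least $N/\Delta$. By items 2 and 3, at least $\deg(v)N/\Delta-4k\varepsilon N$ distinct edges at $v$ have been chosen. Removing them leaves degree at most $\Delta-N+4k\varepsilon N$. Take $N'=(1-4k\varepsilon)N$. ∎

*Proof of Lemma 2.* Let $k=2$. A triangle that is not heavy has a side of multiplicity less than $(1/2-\delta)\Delta$. Its other two sides have total multiplicity at most $\Delta$. The Goldberg–Andersen theorem therefore gives a coloring with at most $(3/2-\delta)\Delta$ colors when $\Delta\ge3$.

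Let $k\ge3$ and $\Delta\ge\varepsilon^{-C-1}$. Apply Lemma 7 repeatedly, each time with the current congestion bound $\Delta'$, until $\Delta'\le\varepsilon\Delta$. Color the rest greedily with at most $k\varepsilon\Delta$ new colors.

While $\Delta'\ge(1-\delta/2)\Delta$, we have $(1/k-\delta/2)\Delta'\ge(1/k-\delta)\Delta$. The original batch has no heavy plane, so these applications have $\kappa=1-\eta$. Together they lower the bound by at least $\delta\Delta/2$. The total number of colors is thus at most
$$\bigl(\alpha-\eta\delta/4+O(k^2\varepsilon)\bigr)\Delta.$$
Take $\varepsilon=k^{-C'}$ for a large absolute constant $C'$. The saving is then at least $\eta\delta\Delta/8\ge\sigma\Delta$. ∎

## 7 Fully Distributed Scheduler

We now compute the frames of Algorithm 1 by local communication. The result concerns the assignment of commit rounds. It does not include the time for any validation votes between distant shards. We may assume $k\le s$.

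For frame $F_i$, let $G_i$ be the graph that joins two shards when some transaction of $B_{i-1}\cup B_i\cup B_{i+1}$ accesses both. Each shard learns the transactions that access it within $d$ rounds. Adjacent shards can communicate through a home shard within $2d$ rounds. A *step* is one exchange of messages along all edges of $G_i$, as in the LOCAL model.

We use two known tools for graphs on $s$ nodes.

- **Random clustering [21].** For $0<\beta<1/2$, one can compute in $O(\beta^{-1}\log s)$ steps a partition that cuts each edge with probability at most $\beta$. With high probability, its clusters have diameter $O(\beta^{-1}\log s)$.
- **Derandomization [15, 25].** Suppose a problem can be checked in $O(1)$ steps and has a randomized $r$-step algorithm with failure probability at most $s^{-2}$. Then it has a deterministic algorithm with $r\log^{O(1)}s$ steps. In particular, vertex coloring with one more color than the maximum degree takes $\log^{O(1)}s$ steps.

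### 7.1 Analysis of the Distributed Scheduler

**Lemma 8.** *If $\Delta\ge k^{c_3}\log^2s$ for a large absolute constant $c_3$, Phase 1 can be performed deterministically in $k^{O(1)}\log^{O(1)}s$ steps.*

*Proof.* Put $\varepsilon=\sigma/(8k)$. Compute $w=\Theta(k\varepsilon^{-2}\log s)$ independent clusterings with $\beta=\varepsilon/k$. Each cuts a given access set with probability at most $\varepsilon$. There are at most $s^k$ access sets, so with high probability each is cut by at most $2\varepsilon w$ clusterings.

Each ordinary transaction chooses uniformly a clustering that does not cut it. This divides the transactions into $w$ parts. A transaction enters a given part with probability at most $1/((1-2\varepsilon)w)$.

Put $\Delta'=(1+4\varepsilon)\Delta/w$. By Chernoff and union bounds, with high probability every part has congestion at most $\Delta'$, and no set that was not $\Delta$-heavy becomes $\Delta'$-heavy in a part. So no part has a $\Delta'$-heavy plane.

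Each cluster gathers its transactions and colors them by Lemma 2. Clusters of one clustering share a palette, and different clusterings use disjoint palettes. The number of colors is at most
$$w(\alpha-\sigma)\Delta'\le(\alpha-\sigma/2)\Delta.$$
A coloring can be checked in one step, so derandomization applies. ∎

**Theorem 3 (Distributed stability).** *Suppose the shards know $k,b,s,d$. For every $\rho\le k/(k^2-k+1)$, a deterministic scheduler with no global leader assigns commit rounds with latency at most $k^{O(1)}(b+d\log^{O(1)}s)$.*

*Proof.* Take $L=k^{O(1)}(b+\log^2s)$ large enough for Section 5 and Lemma 8. Phase 1 follows from Lemma 8.

The points of a heavy plane are pairwise adjacent in $G_i$, so heavy planes, carry lines and exit lines can be identified in $O(1)$ steps. Phase 2 is a vertex coloring with $k^3$ colors of a graph of degree less than $k^3$. Adjacent exit lines in that graph are at constant distance in $G_i$, so Phase 2 takes $\log^{O(1)}s$ steps.

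In Phase 3, the smallest shard of each heavy plane $P$ gathers the occupied rounds at its points, computes the placement and announces it. The only value it needs from the preceding frame is $y_{i-1}(P)$, which it computed itself $L$ rounds earlier. Other planes never need this value, because an exit line is treated as occupying its whole block.

The computations for different frames can therefore overlap. Each takes $\tau=k^{O(1)}d\log^{O(1)}s$ rounds, and the latency is less than $4L+\tau$. ∎

## 8 Systems with Few Shards

In this section transactions may access any number of shards, the model is uniform, and $b$ is known. We keep the notation $q=k-1\ge1$ and $n=q^2+q+1$.

**Theorem 4.** *If $s=q^2+q+1$, there is a scheduler with latency $O(s^{3/2}b)$ for every $\rho\le(q+1)/s$. This rate is optimal if a plane of order $q$ exists and $b\ge q+1$.*

*Proof.* Call a transaction *large* if it accesses at least $q+1$ shards, and *small* otherwise. Counting congestion shows that any $t$ rounds contain at most $t+\alpha b$ large injections. A virtual first-in-first-out server that handles one large transaction per round therefore delays each by at most $\alpha b$.

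Take $L=2qnb$, and commit each large transaction $L+2$ rounds after its virtual service. Place the small transactions of epoch $E_i$ greedily in $E_i$ shifted by $L+2$.

All transactions placed in this interval were injected within $L+\alpha b$ consecutive rounds. A small one therefore conflicts with fewer than
$$q(L/\alpha+2b)=(1-1/n)L+2qb=L$$
of the others, and the greedy placement succeeds. The latency is $O(L)$. Optimality follows from Theorem 1. ∎

The next theorem shows that an exact coloring bound for single batches does not imply bounded latency at the threshold.

**Theorem 5.** *Suppose a plane of order $q$ exists, $s=q^2+q$ and $b\ge2q$. Every batch of congestion $\Delta$ has a coloring with $q\Delta$ colors, and no scheduler is stable for $\rho>1/q$. For fixed $q$, the optimal latency at $\rho=(1-\varepsilon)/q$ is $\Theta(b/\varepsilon)$ as $\varepsilon\to0$. At $\rho=1/q$ there is no finite latency bound, even for offline schedules.*

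*Proof.* A batch has at most $s\Delta/(q+1)=q\Delta$ large transactions, and we give them distinct colors. Each small transaction conflicts with fewer than $q\Delta$ others and can be colored greedily. Epochs of length $\lceil qb/\varepsilon\rceil$ then give latency $O(qb/\varepsilon)$.

For the lower bounds, delete one point from a plane. This leaves $q^2$ *long* lines of size $q+1$, and $q+1$ *short* lines that partition the remaining points. A long line meets every other line. A *bundle* consists of one copy of each long line, and has congestion $q$ at every shard.

Let *tick* $j$ be round $\lceil jq/\rho\rceil$. Injecting a bundle at every tick is legal. It produces pairwise conflicting transactions at average rate $q\rho$, which proves instability for $\rho>1/q$.

Now let $\rho=(1-\varepsilon)/q$ with $\varepsilon\ge0$, and suppose every legal input has a schedule of latency at most an integer $R$. Put
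$$\beta=\lfloor b/q\rfloor-1\ge1,\qquad w=\lceil(R+1)/q^2\rceil,\qquad T=\beta+(q+1)w.$$
The adversary repeats a cycle of $T$ ticks. It first skips $\beta$ ticks. It then runs $q+1$ stretches of $w$ ticks, with a bundle at every tick. At the first tick of the $j$-th stretch, it also injects $\beta q$ copies of the $j$-th short line.

After $j$ ticks, the total congestion at each shard lies in $[qj-\beta q,\,qj]$. The congestion in any $t$ rounds is therefore at most $\rho t+q+\beta q\le\rho t+b$, so the input is legal.

Bursts of short lines are more than $R$ rounds apart, so copies of different short lines cannot commit together. All other pairs conflict. Hence at most one transaction commits per round.

A cycle injects $Tq^2+\beta q$ transactions and lasts $Tq^2/(1-\varepsilon)$ rounds on average. It follows that
$$\varepsilon qT\ge(1-\varepsilon)\beta.$$
This is impossible for $\varepsilon=0$. For fixed $q$ and small $\varepsilon>0$, it gives $R=\Omega(b/\varepsilon)$. ∎

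The lower bounds use only transactions with at most $k=q+1$ shards. So the contrast between $s=k^2-k$ and $s\ge k^2-k+1$ also holds when the transaction size is limited to $k$.

## 9 Discussion and Conclusions

In the model of Section 3, a sharded system can run at rate $k/(k^2-k+1)$ with latency linear in the burstiness and, in the uniform model, independent of the number of shards. When a projective plane of order $k-1$ exists, $s\ge k^2-k+1$ and $b\ge k$, this is the largest stable rate. For $k=2,3,4$, the rates are $2/3$, $3/7$ and $4/13$.

We do not determine the exact threshold when no such plane exists. Applying Theorem 1 to the largest prime order at most $k-1$ shows that, for large enough $s$ and $b$, our rate is within a factor $1+o(1)$ of optimal as $k\to\infty$.

The exponent of $k$ in our latency bound is large, and it remains open whether $O(kb)$ is achievable at the threshold. We have also not bounded the computation needed to find the colorings. A further problem is to include cross-shard validation in the distributed scheduler without lowering its rate.
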